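\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\lv}{\mathbf{1}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\mypara}[1]{{\smallskip \noindent \bf #1}\hspace{0.1in}}

\title{On Universal Scheduling of Energy Harvesting Clients in Federated Learning:\\ A Tight Logarithmic Factor for Equal, Initially Full Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In energy harvesting federated learning (EHFL), different learning tasks reward different patterns of client participation, and the future energy supply is unknown. We show that one causal scheduler handles both difficulties for $M$ clients with equal, finite, initially full batteries. On every arrival sequence and at every horizon, its expected per-round client counts, multiplied by $\Oc(\log M)$, are at least as good as the counts of any clairvoyant schedule. This holds simultaneously for the minimum count and for every sum of a concave nondecreasing function of the counts. The realized counts satisfy the same guarantee with high probability when the clairvoyant schedule keeps order $\log M\log T$ clients in each of $T$ rounds. The factor $\log M$ is necessary in the worst case, even for a scheduler that serves only the minimum count and is told its target. For deterministic schedulers with battery size $B$, allowing a slack of one client per round, the optimal factor is $M^{1/(B+1)}$ up to logarithms, and it is $\Oc(\log M)$ only if $B=\Omega(\log M)$. We also derive a convergence guarantee for non-convex parallel SGD with IID data.
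\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated learning (FL) trains a model over many rounds, each of which draws on a set of client devices. When the devices run on harvested energy, a scheduler must decide how many of them to use now and whose energy to save. These decisions determine the number $n_t$ of clients in round $t$, and through it the convergence of training.

Shen, Yang and Xu \cite{shen} formulated this problem as energy harvesting federated learning (EHFL). They bounded the error of parallel and local stochastic gradient descent (SGD) by $\Oc(1/\sqrt{n_{\min}T})$, where $n_{\min}=\min_t n_t$, and proposed that the scheduler should keep the counts balanced. They also suggested that the scheduler need not depend on the number of local steps. Their scheduler is the myopic policy of Yang, Wu and Wu \cite{yang}, which selects a fixed number of clients with the fullest batteries. For infinite batteries, \cite{yang} identified a majorization structure in the offline optimum and proved long-run optimality of the myopic rule under independent Bernoulli arrivals. Other EHFL designs use renewal cycles \cite{guler}, Markov decision processes \cite{zhang} or Bernoulli arrivals \cite{jahanbazi}.

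The difficulty is that sunlight and wind need not follow any such model. They can fail at many devices at once, for an unknown time. The sustainable number of clients is then unknown, and a finite battery may overflow just after the scheduler has drained a different one. The right objective also depends on the task: some tasks need many clients in total, some need many rounds, and some need a quorum in every round. This leads to the question of how much is lost when the scheduler knows neither the energy supply nor the task.

In this paper we answer this question for criteria that depend on the counts $n_t$, when the $M$ clients have initially full batteries of a common size $B$.
\begin{itemize}
\item One randomized causal scheduler has expected counts that, multiplied by $\Oc(\log M)$, dominate every clairvoyant schedule in the sense of weak majorization (Theorem~\ref{thm:rand}). The factor does not depend on $B$, the horizon or the arrivals.
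\item With a slack of one client per round, deterministic schedulers achieve $\Oc(\log M)$ when $B\ge 3\log_2(2M)$, and $\Oc(BM^{1/(B+1)}\log M)$ for every $B$ (Theorem~\ref{thm:det}).
\item The logarithm and the exponent $1/(B+1)$ are both necessary over long horizons, already for $n_{\min}$ with a known target (Theorem~\ref{thm:conv}). For that problem, when the target is at most $M/4$, the myopic policy is optimal among deterministic schedulers up to a constant factor and rounding (Theorem~\ref{thm:myopic}).
\item With IID data, parallel SGD on the randomized scheduler recovers the standard convergence bound of any clairvoyant schedule within $\Oc(\log M)$, with an explicit failure probability (Theorem~\ref{thm:sgd}).
\end{itemize}

Several ideas come from earlier work. Approximate majorization was used for online load balancing by Goel, Meyerson and Plotkin \cite{goel}. There the balanced vector is indexed by a fixed set of machines, whereas ours is indexed by time and each entry is final once chosen. Our subset-sum invariants adapt the analysis of cup games \cite{dietz,adler,kuszmaul}. Logarithmic bounds are known there for a varying number of processors with extra speed \cite{kn}, and for the longest queue in a switch relative to an offline schedule \cite{barnoy,fleischer}. Those results control backlog under a given service rate. Here the rate must itself be chosen, and batteries must not run empty. The main new ingredient is a labeling of energy units that lets all target rates share one safety margin.

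\section{The Scheduling Framework}
\label{sec:model}

\mypara{Federated learning model.} The server minimizes a loss $f:\mathbb{R}^d\to\mathbb{R}$ using $M\ge2$ clients. In round $t=1,2,\dots$ a set $\Nc_t\subseteq[M]$ of $n_t$ clients participates. In parallel SGD, each of them evaluates a stochastic gradient at $x_t$, and the server takes a step of size $\eta_t$ against their average. If $n_t=0$, the model is unchanged. Only Theorem~\ref{thm:sgd} uses this update rule.

\mypara{Energy harvesting model.} As in \cite{shen}, participation costs one energy unit, and
\begin{equation}\label{eqn:queue}
E_i(t+1)=\min\{E_i(t)-\lv\{i\in\Nc_t\}+A_i(t),\,B\},\qquad E_i(t)\ge\lv\{i\in\Nc_t\}.
\end{equation}
Here $A_i(t)\in\{0,1,2,\dots\}$ is the energy harvested in round $t$. A scheduler is \emph{causal} if it chooses $\Nc_t$ from the arrivals of rounds $1,\dots,t-1$, all of which it observes, and its own randomness. A \emph{clairvoyant schedule} is any sequence of sets satisfying \eqref{eqn:queue} up to a horizon $T$, and we write $n_t^*$ for its counts. An arrival sequence \emph{sustains $n$} if some clairvoyant schedule has $n_t^*\ge n$ for all $t\le T$.

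\mypara{Comparison of schedules.} For nonnegative sequences of length $T$, write $(a_t)\succeq(a'_t)$ if
\begin{equation}\label{eqn:dom}
\sum_{t=1}^T\min\{a_t,k\}\ \ge\ \sum_{t=1}^T\min\{a'_t,k\}\qquad\text{for all real }k\ge0 .
\end{equation}
This is a form of weak majorization \cite{moa}. It is equivalent to $\sum_tu(a_t)\ge\sum_tu(a'_t)$ for every continuous concave nondecreasing $u$. Taking $k=\min_ta'_t$ shows that it implies $\min_ta_t\ge\min_ta'_t$. Thus \eqref{eqn:dom} covers $n_{\min}$, the sample count $\sum_tn_t$, and the sum $\sum_t\sqrt{n_t}$ that gives the total stepsize under the rule of \cite{shen}.

\section{Competitive analysis for EHFL}
\label{sec:analysis}

We first state the guarantees for randomized and deterministic schedulers, then the converse and the consequence for SGD. The schedulers are described in Section~\ref{sec:design}, and the theorems are proved in the Appendix. Throughout, $J:=\lfloor\log_2M\rfloor+1$.

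\subsection{Randomized scheduling}

\subsubsection{Assumptions}

\begin{Assumption}\label{assu:eh}
All batteries have the same finite integer size $B\ge1$, and $E_i(1)=B$. The arrival sequence is arbitrary, but does not depend on the scheduler's random choices.
\end{Assumption}

Random arrivals, with any dependence across clients and time, are covered by conditioning on them.

\subsubsection{Main result}

\begin{Theorem}\label{thm:rand}
Suppose Assumption~\ref{assu:eh} holds, and let $\rho=43J$. There is a causal randomized scheduler, depending only on $M$ and $B$, such that for every arrival sequence, every $T$ and every clairvoyant schedule,
\begin{equation}\label{eqn:main}
(\rho\,\Eb n_t)_{t\le T}\ \succeq\ (n_t^*)_{t\le T}.
\end{equation}
If in addition $\min_tn_t^*\ge8\rho\ln(T/\delta)$ for some $\delta\in(0,1)$, then $(2\rho\,n_t)_{t\le T}\succeq(n_t^*)_{t\le T}$ with probability at least $1-\delta$.
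\end{Theorem}

\begin{Remark}\normalfont
The clairvoyant schedule may be chosen separately for each criterion and each horizon. The factor $\rho$ multiplies the counts, and there is no further loss outside the sums in \eqref{eqn:dom}. This is why the theorem controls the worst round. A guarantee that lost a constant factor in each sum would allow empty rounds.
\end{Remark}

\subsection{Deterministic scheduling}

A deterministic scheduler cannot use a fraction of a client, so we allow it an additive slack of one. We call it \emph{$\rho$-universal} if $(\rho(n_t+1))_{t\le T}\succeq(n_t^*)_{t\le T}$ for every arrival sequence, horizon and clairvoyant schedule.

\begin{Theorem}\label{thm:det}
Suppose Assumption~\ref{assu:eh} holds. A deterministic causal $\rho$-universal scheduler exists
\begin{itemize}
\item[(a)] with $\rho=64J$, if $B\ge3J$;
\item[(b)] with $\rho=8(JB+1)M^{1/(B+1)}$, for every $B$.
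\end{itemize}
\end{Theorem}

\subsection{Converse and the myopic policy}

The converse applies to schedulers designed for $n_{\min}$ alone.

\begin{Theorem}\label{thm:conv}
Suppose Assumption~\ref{assu:eh} holds. Fix an integer $1\le n\le M$ and $k>0$. Suppose that for arbitrarily large $T$ some causal scheduler, which may depend on $n$, $k$ and $T$, has $\Eb n_t\ge k$ for all $t\le T$ on every $\{0,1\}$-valued arrival sequence that sustains $n$.
\begin{itemize}
\item[(a)] If $M\ge4n$, then $k\le n/\ln\frac{M}{2n}$.
\item[(b)] If these schedulers are deterministic and $k$ is an integer, then $M\le(n+1)\left(1+\frac{2n}{kB}\right)^B$.
\end{itemize}
\end{Theorem}

\begin{Remark}\normalfont
Part (a) with $n=1$ shows that \eqref{eqn:main} requires $\rho\ge\ln(M/2)$ for $M\ge4$. Theorem~\ref{thm:rand} is therefore optimal up to a constant for every $B$. The bound remains $\Omega(\log M)$ for all $n\le\sqrt M$, so it is not caused by small counts.

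A deterministic $\rho$-universal scheduler has $n_t\ge1$ whenever $n=\lfloor\rho\rfloor+1$ is sustained. Part (b) then gives
\[
M\le(\rho+2)\left(1+\frac{2\rho+2}{B}\right)^B .
\]
Hence $2\rho+3\ge M^{1/(B+1)}$. The same inequality shows that $\rho=\Oc(\log M)$ forces $B=\Omega(\log M)$. With unit batteries, randomization improves the factor from about $\sqrt M$ to $\Oc(\log M)$.
\end{Remark}

\begin{Theorem}\label{thm:myopic}
Suppose Assumption~\ref{assu:eh} holds, and let the positive integers $n\le M$ and $k$ satisfy $60M\le n\left(1+\frac{n}{2kB}\right)^B$. On every arrival sequence that sustains $n$, the myopic policy that selects the $k$ fullest batteries has $n_t=k$ for all $t\le T$.
\end{Theorem}

\begin{Remark}\normalfont
Let $\ell(y)=B(y^{1/B}-1)$. The myopic policy guarantees $\lfloor n/(2\ell(60M/n))\rfloor$ clients. For $M\ge4n$, no deterministic scheduler guarantees more than $2n/\ell(M/(2n))$ over all horizons. Since $\ell(120y)\le120\ell(y)+119$ and $\ell(y)\ge\ln y$, these agree up to an absolute constant and rounding.
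\end{Remark}

\subsection{Convergence of parallel SGD}

\begin{Assumption}\label{assu:sgd}
The loss $f$ is $L$-smooth and $f(x_1)-\inf f\le\Gamma$. Given the schedule and the past, the stochastic gradients of a round are independent, are unbiased for $\nabla f$, and have variance at most $\sigma^2$.
\end{Assumption}

For $b\ge1$, let $\mathrm{SGD}(b)$ use $\eta_t=\min\{n_t,b\}/(bL)$ and output $\hat x=x_t$, $t\le T$, with probability proportional to $\eta_t$. On a fixed schedule, the standard descent argument \cite{ghadimi} gives
\begin{equation}\label{eqn:sgd}
\Eb\|\nabla f(\hat x)\|^2\le\frac{2L\Gamma b}{\sum_{t\le T}\min\{n_t,b\}}+\frac{\sigma^2}{b}.
\end{equation}

\begin{Theorem}\label{thm:sgd}
Suppose Assumptions~\ref{assu:eh} and \ref{assu:sgd} hold. Fix $T$, $b\ge1$ and a clairvoyant schedule with $N^*:=\sum_{t\le T}\min\{n_t^*,b\}>0$. Run $\mathrm{SGD}(\lceil b/\rho\rceil)$ on the scheduler of Theorem~\ref{thm:rand}, where $\rho=43J$. With probability at least $1-e^{-N^*/(16\rho)}$ over the schedule,
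\[
\Eb\left[\|\nabla f(\hat x)\|^2\,\middle|\,\text{\rm schedule}\right]\le\frac{8L\Gamma(b+\rho)}{N^*}+\frac{\rho\sigma^2}{b}.
\]
\end{Theorem}

\begin{Remark}\normalfont
Only the stepsize depends on the task, and empty rounds are allowed. For $b\ge\rho$, the bound is the clairvoyant bound \eqref{eqn:sgd} with $\sigma^2$ replaced by $\rho\sigma^2$, up to a constant.
\end{Remark}

\begin{Remark}\normalfont
For tasks that must be accurate in every round, the logarithm is a loss in actual error. Suppose each client in round $t$ sees one independent sample from $N(\theta_t,\sigma^2)$, where the $\theta_t$ are independent $N(0,\sigma^2)$, and the server estimates $\theta_t$. A schedule with $n$ clients per round has mean squared error at most $\sigma^2/n$. Any causal design has error at least the expected posterior variance $\Eb[\sigma^2/(n_t+1)]\ge\sigma^2/(\Eb n_t+1)$. Past data act only as internal randomness of the scheduler, so Theorem~\ref{thm:conv}(a) applies even to joint designs of scheduler and learner.
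\end{Remark}

\subsection{EH scheduler design}
\label{sec:design}

Number the energy units of each client in order of arrival, starting with its $B$ initial units, and call them \emph{packets}. Let $P_i(t)=B+\sum_{s<t}A_i(s)$. The packets $P_i(t)-B+1,\dots,P_i(t)$ are \emph{alive} in round $t$, whether or not they have been spent. Each packet is alive during an interval of rounds.

An \emph{assignment} maps some packets to rounds in which they are alive, with at most one packet per client in each round. Let $G_k(t)$ be the largest size of an assignment to rounds $1,\dots,t$ with at most $k$ packets per round, and let $G_k(0)=0$. This is a maximum flow value that is known at the start of round $t$.

The scheduler has a parameter $\alpha$ and keeps virtual battery levels $e_i(t)$, with $e_i(1)=B$. Every new packet receives the label $J$, and packet $p$ receives an independent uniform \emph{mark} in $(p-1,p]$. Round $t$ proceeds as follows.
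\begin{enumerate}
\item \emph{Choose the rate.} Compute $\Delta_k(t)=G_k(t)-G_k(t-1)$ and $\nu_t=\max_{k\in[M]}\Delta_k(t)$. If $\nu_t=0$, set all $y_i(t)=0$ and go to step 4. Otherwise the round has \emph{class} $j_t=\lfloor\log_2\nu_t\rfloor\in\{0,\dots,J-1\}$, and we put $\mu_t=2^{j_t}/4>\nu_t/8$.
\item \emph{Update the reserves.} Lower to $j_t$ every label of an alive packet that exceeds $j_t$. Let $R_i(t)$ be $\alpha$ times the sum of the labels of client $i$'s alive packets.
\item \emph{Spend from the largest unreserved levels.} Set $y_i(t)=\min\{1,(e_i(t)-R_i(t)-\theta)_+\}$, with $\theta\in\mathbb{R}$ chosen so that $\sum_iy_i(t)=\alpha\mu_t$.
\item \emph{Select the clients.} Client $i$ participates if one of its marks lies in
\[
I_i(t)=\big(P_i(t)-e_i(t),\ P_i(t)-e_i(t)+y_i(t)\big].
\]
Then set $e_i(t+1)=\min\{e_i(t)-y_i(t)+A_i(t),B\}$.
\end{enumerate}

Theorem~\ref{thm:rand} uses $\alpha=1/(4J)$. The deterministic schedulers idle when $\nu_t=0$, and otherwise replace steps 3 and 4 by selecting $\lfloor\alpha\mu_t\rfloor$ clients. Theorem~\ref{thm:det}(a) uses $\alpha=1/(8J)$ and selects the largest values of $E_i(t)-R_i(t)$. Theorem~\ref{thm:det}(b) uses $1/\alpha=(JB+1)M^{1/(B+1)}$ and selects the largest values of $E_i(t)$.

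The purpose of the labels is as follows. Competing with one clairvoyant schedule takes a safety margin of order $\log M$ times the uncertainty about its battery levels. There are $J$ schedules to compete with, one per class, so separate margins would cost a factor $\log^2M$. However, a packet with label $\pi$ has not yet been needed by any class below $\pi$, and we will show that the classes above $\pi+1$ can do without it. Only two classes per packet remain uncertain, and one margin suffices.

\section{Conclusions}

For equal, initially full batteries, one causal scheduler competes in expected counts with every clairvoyant schedule under all the criteria covered by \eqref{eqn:dom}. Its factor $\Oc(\log M)$ is of the same order as the worst-case factor for the single criterion $n_{\min}$ with a known target. In this sense scheduling can be separated from the learning task. The results are worst-case statements: the constants are not optimized, the converse uses very long horizons, and we report no experiments. Unequal or initially empty batteries remain open, as do criteria that depend on which clients participate, such as those arising with non-IID data.

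\begin{thebibliography}{99}
\bibitem{shen} C. Shen, J. Yang, and J. Xu, ``On federated learning with energy harvesting clients,'' arXiv:2202.06105, 2022.
\bibitem{yang} J. Yang, X. Wu, and J. Wu, ``Optimal scheduling of collaborative sensing in energy harvesting sensor networks,'' \emph{IEEE J. Sel. Areas Commun.}, 2015.
\bibitem{guler} B. G\"uler and A. Yener, ``Sustainable federated learning,'' arXiv:2102.11274, 2021.
\bibitem{zhang} K. Zhang et al., ``Federated learning with energy harvesting devices: An MDP framework,'' arXiv:2405.10513, 2024.
\bibitem{jahanbazi} S. Jahanbazi, M. Ashraf, R. D. Souza, and O. L. A. L\'opez, ``EH-FedSAG: Variance-reduced federated learning with energy-aware participation in energy-harvesting IoT,'' arXiv:2606.18758, 2026.
\bibitem{goel} A. Goel, A. Meyerson, and S. Plotkin, ``Approximate majorization and fair online load balancing,'' \emph{ACM Trans. Algorithms}, 2005.
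\bibitem{dietz} P. Dietz and D. Sleator, ``Two algorithms for maintaining order in a list,'' in \emph{STOC}, 1987.
\bibitem{adler} M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson, ``A proportionate fair scheduling rule with good worst-case performance,'' in \emph{SPAA}, 2003.
\bibitem{kuszmaul} W. Kuszmaul, ``Achieving optimal backlog in the vanilla multi-processor cup game,'' arXiv:1910.13533, 2019.
\bibitem{kn} W. Kuszmaul and S. Narayanan, ``Optimal time-backlog tradeoffs for the variable-processor cup game,'' arXiv:2205.01722, 2022.
\bibitem{barnoy} A. Bar-Noy, A. Freund, S. Landa, and J. Naor, ``Competitive on-line switching policies,'' \emph{Algorithmica}, 2003.
\bibitem{fleischer} R. Fleischer and H. Koga, ``Balanced scheduling toward loss-free packet queuing and delay fairness,'' \emph{Algorithmica}, 2004.
\bibitem{moa} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.
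\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{megiddo} N. Megiddo, ``Optimal flows in networks with multiple sources and sinks,'' \emph{Math. Programming}, 1974.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford Univ. Press, 2013.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:rand}}

We need three lemmas. The first describes the rates $\nu_t$. The second builds from them a comparison process that the labels approximate. The third shows that the scheduler never falls far behind such a process. Fix the arrivals and the horizon $T$. The \emph{load} of a round in an assignment is the number of packets it receives.

\begin{Lemma}\label{lem:rate}
(a) Every clairvoyant schedule satisfies $(\nu_t)\succeq(n_t^*)$.

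(b) For each $k\in[M]$ there is an assignment $\mathcal{A}_k$ with load exactly $k$ in every round $t\le T$ with $\nu_t\ge k$, and with the following property. If $s<t\le T$ and $\nu_s<k$, then at most $\nu_s$ of the packets assigned to $t$ are alive in round $s$.
\end{Lemma}

\begin{Proof}
(a) Let each client of the clairvoyant schedule spend its oldest stored packet, and discard its oldest packets on overflow. Its battery then always holds its most recent packets, at most $B$ of them, and these are alive. So the schedule gives an assignment with loads $n_t^*$. Discarding packets down to at most $k$ per round, and using $\Delta_k(t)\le\min\{\nu_t,k\}$, we get
\[
\sum_t\min\{n_t^*,k\}\le G_k(T)=\sum_t\Delta_k(t)\le\sum_t\min\{\nu_t,k\},\qquad k\in[M].
\]
The two outer sums vanish at $k=0$, are linear between integers, and are constant for $k\ge M$. This proves (a).

(b) Assignments are integral flows from a source through packets, client--round pairs and rounds to a sink. A simple augmenting path never lowers the flow on an arc into the sink. Hence an assignment that obeys given integer limits on the loads can be \emph{extended} to a largest assignment under those limits, without lowering any load (cf.\ \cite{megiddo}).

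Extend successively to rounds $1,2,\dots,T$ with limit $k$. At stage $t$ the earlier loads already sum to their maximum $G_k(t-1)$, so they do not change, and round $t$ gets load $\Delta_k(t)$. Let $\mathcal{A}_k$ be the final assignment.

Suppose $\nu_t\ge k$, so that $\Delta_{k'}(t)\ge k$ for some $k'\ge k$. Take the assignment of stage $t-1$ and extend it with limit $k'$, first on rounds $1,\dots,t-1$ and then on rounds $1,\dots,t$. The result has load $\Delta_{k'}(t)\ge k$ in round $t$, and load at least $\Delta_k(s)$ in each round $s<t$. Discarding packets gives $G_k(t)\ge G_k(t-1)+k$. Thus $\Delta_k(t)=k$.

Now let $s<t$ and $\nu_s<k$. Suppose a packet that $\mathcal{A}_k$ assigns to $t$ is alive in round $s$, and its owner has no packet assigned to $s$. Since $\Delta_k(s)\le\nu_s<k$, we could move it to $s$ and place $G_k(s)+1$ packets in rounds $1,\dots,s$, which is impossible. So the owners of such packets are among the at most $\nu_s$ clients used in round $s$. The packets assigned to $t$ have distinct owners, which completes the proof.
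\end{Proof}

\medskip
For the analysis only, give each new packet $J$ \emph{tokens}, numbered $0,\dots,J-1$. In a round of class $j$, tokens are removed in two ways:
\begin{itemize}
\item every alive packet loses its tokens numbered $j+2$ or higher;
\item every packet that $\mathcal{A}_{2^j}$ assigns to this round loses token $j$, if it still has it.
\end{itemize}
Rounds with $\nu_t=0$ have no class and remove nothing. Let $Y_i$ be $\alpha$ times the number of tokens on client $i$'s alive packets.

\begin{Lemma}\label{lem:token}
In a round $t$ that has a class, at least $2\mu_t$ clients lose a token. After the removals, $R_i(t)\le Y_i\le R_i(t)+2\alpha B$ for all $i$.
\end{Lemma}

\begin{Proof}
Let the class be $j$. The assignment $\mathcal{A}_{2^j}$ gives round $t$ exactly $2^j$ packets, which have distinct owners and are given to no other round. Such a packet lacks token $j$ only if it was alive in an earlier round of class at most $j-2$. It was then also alive in the latest such round $s<t$. Since $\nu_s<2^{j-1}$, Lemma~\ref{lem:rate}(b) shows that fewer than $2^{j-1}$ of the packets lack the token. Hence at least $2^{j-1}=2\mu_t$ clients lose one.

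Token $j'$ is removed only in rounds of class at most $j'$. So a packet with label $\pi$ still has tokens $0,\dots,\pi-1$. By the first removal rule, it has none numbered $\pi+2$ or higher. Summing over the $B$ alive packets gives the second claim.
\end{Proof}

\medskip
The next lemma is stated abstractly, because it is also used for Theorems~\ref{thm:det} and \ref{thm:myopic}. Consider real numbers $e_i$, initially $B$, and $Y_i\in[0,\bar Y]$, initially $\bar Y$. Each round has two steps.
\begin{itemize}
\item \emph{Spending:} $e_i$ falls by $y_i\in[0,1]$, and no $Y_i$ rises.
\item \emph{Harvesting:} $e_i$ becomes $\min\{e_i+A_i,B\}$, and $Y_i$ rises by at most $A_i$.
\end{itemize}
We do not assume that $e_i\ge0$. Define the \emph{lag} $z_i=(B-e_i)-(\bar Y-Y_i)$.

\begin{Lemma}\label{lem:lag}
Let $\alpha\in(0,1]$, $w\ge0$ and $0\le\phi_1\le\dots\le\phi_M$. Suppose that each round with $y\ne0$ has a number $\mu$ for which the following hold.
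\begin{itemize}
\item[(i)] $\sum_iy_i\le\alpha\mu$, and at least $2\mu$ of the $Y_i$ fall by at least $\alpha$ in the spending step.
\item[(ii)] After spending, if $y_i>0$, $y_{i'}<1$ and $z_i>\phi_l$ for some $l$, then $z_{i'}\ge\phi_l-w$.
\item[(iii)] $\sum_{l=r+1}^m(\phi_{m+1}-\phi_l)\ge w(m-r)$ for all integers $0\le r\le\alpha\mu$ and $\mu<m<M$.
\end{itemize}
Then $e_i\ge B-\bar Y-\phi_M$ for all $i$ after every step.
\end{Lemma}

\begin{Proof}
Write $z(S)=\sum_{i\in S}z_i$. We show by induction on the steps that
\begin{equation}\label{eqn:inv}
z(S)\le\sum_{l=M-|S|+1}^{M}\phi_l\qquad\text{for all }S\subseteq[M].
\end{equation}
The case $|S|=1$ gives $z_i\le\phi_M$, which implies the lemma. Initially $z=0$.

In a harvesting step, $z_i$ does not rise if there is no overflow, and it ends at most $0$ if there is. So the new value of $z(S)$ is at most the old sum over the members of $S$ with positive lag. As $\phi_l\ge0$, this preserves \eqref{eqn:inv}.

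A spending step with $y=0$ raises no lag. Let $y\ne0$, and let $z'$ be the lags after spending. If a set omits at most $\mu$ clients, then by (i) its sum of $Y_i$ falls by at least $\alpha\mu$, while its sum of $e_i$ falls by at most $\alpha\mu$. Such a set therefore still satisfies \eqref{eqn:inv}.

Suppose that $z'$ violates \eqref{eqn:inv}. Take an inclusion-minimal violating set $S$ and put $m=M-|S|$, so that $\mu<m<M$. The lag of some $i\in S$ has risen, so $y_i>0$. Since $S\setminus\{i\}$ is not violating, $z'_i>\phi_{m+1}$.

Let $C=\{i'\notin S:y_{i'}=1\}$ and $r=|C|\le\alpha\mu$. By (ii), each of the $m-r$ clients outside $S\cup C$ has lag at least $\phi_{m+1}-w$. Using (iii),
\[
z'([M]\setminus C)>\sum_{l=m+1}^M\phi_l+(m-r)(\phi_{m+1}-w)\ge\sum_{l=r+1}^M\phi_l .
\]
So $[M]\setminus C$ is violating. It omits only $r\le\mu$ clients, which is a contradiction.
\end{Proof}

\medskip
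We now prove the theorem.

\begin{Proof}
\emph{The virtual batteries stay nonnegative.} Apply Lemma~\ref{lem:lag} to the token process, with $\alpha=1/(4J)$, $\bar Y=\alpha JB$, $\mu=\mu_t$, $w=2\alpha B$ and $\phi_l=\frac32w\log_2l$. Harvesting raises $Y_i$ by at most $\alpha JA_i\le A_i$. Condition (i) follows from Lemma~\ref{lem:token}.

For (ii), write
\begin{equation}\label{eqn:index}
z_i=B-\bar Y-(e_i-R_i)+(Y_i-R_i).
\end{equation}
After spending, $y_i>0$ implies $e_i-R_i\ge\theta$, and $y_{i'}<1$ implies $e_{i'}-R_{i'}\le\theta$. Lemma~\ref{lem:token} then gives $z_{i'}\ge z_i-w$.

For (iii), we have $r\le\alpha m\le m/4$. By concavity of the logarithm,
\[
\phi_{m+1}-\frac1{m-r}\sum_{l=r+1}^m\phi_l\ \ge\ \frac32w\log_2\frac{2(m+1)}{m+r+1}\ \ge\ \frac32w\log_2\frac85\ \ge\ w .
\]
The lemma yields $e_i\ge B-\alpha JB-3\alpha JB=0$ after every step. In particular, $y_i(t)\le e_i(t)\le B$.

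\emph{The schedule is feasible.} We have $P_i(t+1)-e_i(t+1)\ge P_i(t)-e_i(t)+y_i(t)$, so the intervals $I_i(t)$ of a client are disjoint. Let $Z_i(t)$ count its marks in $(P_i(t)-e_i(t),P_i(t)]$. This interval contains $I_i(t)$ and lies in $(P_i(t)-B,P_i(t)]$. Thus $Z_i(1)=B$ and
\[
Z_i(t+1)\le\min\{Z_i(t)-\lv\{i\in\Nc_t\}+A_i(t),\,B\}.
\]
By induction, $E_i(t)\ge Z_i(t)\ge\lv\{i\in\Nc_t\}$.

\emph{The counts are large enough.} The numbers $y_i(t)$ do not depend on the marks. The interval $I_i(t)$ overlaps at most two unit cells, in lengths $c_1+c_2=y_i(t)\le1$. Client $i$ therefore participates with probability $y_i(t)-c_1c_2\ge\frac34y_i(t)$, independently of the other clients. For $\nu_t\ge1$ this gives
\[
\Eb n_t\ge\frac34\alpha\mu_t\ge\frac{3\nu_t}{128J}\ge\frac{\nu_t}{\rho}.
\]
Lemma~\ref{lem:rate}(a) now proves \eqref{eqn:main}.

If $\min_tn_t^*\ge8\rho\ln(T/\delta)$, then \eqref{eqn:main} gives $\Eb n_t\ge8\ln(T/\delta)$ for all $t\le T$. The Chernoff bound gives $\Pr(n_t<\frac12\Eb n_t)\le e^{-\Eb n_t/8}\le\delta/T$. A union bound finishes the proof.
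\end{Proof}

\section{Proof of Theorem~\ref{thm:det}}

\begin{Proof}
Both schedulers satisfy $n_t+1\ge\alpha\nu_t/8$. By Lemma~\ref{lem:rate}(a) they are $(8/\alpha)$-universal, provided that they never select an empty battery. To check this, run them formally with $e_i=E_i$ allowed to be negative and $y_i=\lv\{i\in\Nc_t\}$. Apply Lemma~\ref{lem:lag} to the token process, with $\bar Y=\alpha JB$ and $\mu=\mu_t$. In both cases $\alpha J\le1$, and (i) follows from Lemma~\ref{lem:token}.

(a) Take $w=2\alpha B+1$ and $\phi_l=\frac32w\log_2l$. After spending, the value $e_i-R_i$ of a selected client is at least that of any unselected client minus one. So \eqref{eqn:index} and Lemma~\ref{lem:token} give (ii). Condition (iii) holds as in the proof of Theorem~\ref{thm:rand}. Hence
\[
E_i\ge B-4\alpha JB-\tfrac32J=\tfrac12(B-3J)\ge0.
\]

(b) Put $q=M^{1/(B+1)}$ and $w=\bar Y$, so that $w+\alpha=1/q<1$. Let $\phi_l$ be the number of integers $s\ge1$ with $q^s<l-1$. Then $\phi_M\le B$.

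The deficits $D_i=B-E_i$ are integers, and $D_i-w\le z_i\le D_i$. If a selected client has $z_i>\phi_l$ after spending, then its deficit is at least $\phi_l+1$ after spending, and at least $\phi_l$ before. Every unselected client then has deficit at least $\phi_l$, and hence lag at least $\phi_l-w$. This is (ii).

If any client is selected, then $\mu\ge1/\alpha\ge q$. For $m>\mu$, choose $s\ge1$ with $q^s<m\le q^{s+1}$, so that $\phi_{m+1}=s$. Every index $l\le\lfloor q^s\rfloor+1$ satisfies $l\le m$ and $\phi_l\le s-1$. Therefore
\[
\sum_{l=r+1}^m(\phi_{m+1}-\phi_l)\ge q^s-r\ge\frac mq-\alpha m=wm,
\]
which gives (iii). The lemma yields $E_i\ge-w>-1$. Since $E_i$ is an integer, $E_i\ge0$.
\end{Proof}

\section{Proof of Theorem~\ref{thm:conv}}

\begin{Proof}
Let $g=n$ in case (a) and $g=1$ in case (b). Put $p=n/g$ and $Q=\lfloor M/g\rfloor$. We may assume $Q\ge p+2$, since (b) is trivial for $M\le n+1$. Form $Q$ disjoint groups of $g$ clients. The clients of a group always harvest together, and clients in no group are treated as lying outside every set of groups.

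Fix a large $T$ and a scheduler as in the statement. The \emph{deficit} of a set of clients is the expectation of $\sum_i(B-E_i)$ over that set. It is a deterministic function of the past arrivals, so the sequences built below do not depend on the scheduler's random choices.

Call a prefix of arrivals \emph{restored} if some schedule uses $n$ clients in each of its rounds and ends with all batteries full. The empty prefix is restored. A restored prefix padded with ones sustains $n$, so $\Eb n_t\ge k$ in each of its rounds.

Let $\tau_m=\lfloor mB/p\rfloor$. Define $\psi_l=0$ for $l\le p+1$ and $V_m=\sum_{l\le m}\psi_l$. For $m\ge p+1$, define
\[
\psi_{m+1}=\frac{V_m+k\tau_m}{m}\ \text{ in case (a)},\qquad
\psi_{m+1}=\left\lceil\frac{V_m+k\tau_m}{m}\right\rceil\ \text{ in case (b)}.
\]

\mypara{Claim.} For $p+1\le m\le Q$ and $\epsilon>0$ there is a number $T_m(\epsilon)$, independent of $T$ and of the scheduler, with the following property. Let $S$ be a set of $m$ groups. Any restored prefix that leaves at least $T_m(\epsilon)$ rounds can be extended to a restored prefix at which $S$ has deficit at least $V_m-\epsilon$. The extension has at most $T_m(\epsilon)$ rounds, and only $S$ harvests in it.

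\smallskip
The case $m=p+1$ is trivial. Assume the claim for $m$, let $|S|=m+1$, and fix $0<\epsilon'<\min\{\epsilon/4,1/(m+3)\}$. Distinguish a group $a\in S$ and repeat the following \emph{cycle}.
\begin{enumerate}
\item Apply the claim to $S\setminus\{a\}$ with accuracy $\epsilon'$. Call the resulting prefix $h$.
\item Let $\tau_m$ rounds pass, with no harvest in the first $\tau_m-1$. Let $a'\in S$ be a group with the largest deficit just after the spending of the last of these rounds. By causality, $a'$ does not depend on that round's arrivals.
\item Let exactly $S\setminus\{a'\}$ harvest in that round and in the next $mB$ rounds. The group $a'$ replaces $a$ as the distinguished group from the moment it is chosen.
\end{enumerate}

A cycle ends in a restored prefix. Indeed, a clairvoyant schedule can serve step 2 from the $m$ groups of $S\setminus\{a'\}$ in cyclic order, $p$ per round, because $p\tau_m\le mB$. In each of the next $mB$ rounds, these clients have at least one unit and their levels do not fall. Since $m\ge p+1$, each group can rest for $B$ of these rounds and refill.

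Consider the deficit of the currently distinguished group, and the deficit of the clients outside $S$. Neither ever decreases, and their sum lies in $[0,MB]$. So one of the first $\lceil MB/\epsilon'\rceil$ cycles raises the sum by at most $\epsilon'$. In this cycle, let $D$ be the deficit of $a$ at $h$.

During step 2 the total deficit grows by at least $k\tau_m$, of which at most $\epsilon'$ falls outside $S$. Just after the last spending of step 2, each group of $S$ has deficit at most $D+\epsilon'$. Hence
\[
(m+1)(D+\epsilon')\ge(V_m-\epsilon')+D+(k\tau_m-\epsilon'),
\]
that is, $mD\ge V_m+k\tau_m-(m+3)\epsilon'$.

In case (a), this gives $D\ge\psi_{m+1}-3\epsilon'$. In case (b), the numbers $D$, $V_m$ and $k\tau_m$ are integers and $(m+3)\epsilon'<1$, so $D\ge\psi_{m+1}$. In both cases $S$ has deficit at least $V_{m+1}-\epsilon$ at the restored prefix $h$. This proves the claim, with $T_{m+1}(\epsilon)=\lceil MB/\epsilon'\rceil(T_m(\epsilon')+\tau_m+mB)$.

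Since $D\le gB$, and since $\epsilon'$ can be made arbitrarily small by taking $T$ large, the argument also shows that
\begin{equation}\label{eqn:psi}
\psi_l\le gB\qquad\text{for all }l\le Q .
\end{equation}

(a) Here $p=1$ and $\tau_m=mB$. So $V_2=0$ and $\frac{V_{m+1}}{m+1}=\frac{V_m}{m}+\frac{kB}{m+1}$. Writing $H_m$ for the harmonic numbers,
\[
\psi_Q=kB\left(H_{Q-1}-\tfrac12\right)\ge kB\ln(Q-1)\ge kB\ln\frac{M}{2n}.
\]
Together with \eqref{eqn:psi}, this proves (a).

(b) Here $Q=M$ and $\tau_m\ge mB/(2n)$. So $\psi_{m+1}\ge V_m/m+w$ for $m\ge n+1$, where $w=kB/(2n)$. For an integer $j\ge0$, let $N_j$ count the indices $l\le M$ with $\psi_l\le j$, and let
\[
W_j=\sum_{l\le M}(j-\psi_l)_+=\sum_{i<j}N_i.
\]
If the largest index counted by $N_j$ is $m+1\ge n+2$, then $wm\le jm-V_m\le W_j$. In all cases, therefore, $N_j\le U_j:=n+1+W_j/w$. It follows that $U_{j+1}=U_j+N_j/w\le(1+1/w)U_j$. By \eqref{eqn:psi},
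\[
M=N_B\le U_B\le(n+1)(1+1/w)^B,
\]
which proves (b).
\end{Proof}

\section{Proof of Theorem~\ref{thm:myopic}}

\begin{Proof}
Put $\alpha=2k/n$, $\mu=n/2$ and $w=\bar Y=\alpha B$. The hypothesis reads $(1+1/w)^B\ge60M/n$. It implies $e^{1/\alpha}\ge60$, so $\alpha<1/4$ and $k<n/8$.

Take a clairvoyant schedule with exactly $n$ clients per round and battery levels $E_i^*$. Run the myopic policy formally, as in the proof of Theorem~\ref{thm:det}, and apply Lemma~\ref{lem:lag} with $Y_i=\alpha E_i^*$. Condition (i) holds because $\alpha\mu=k$ and $2\mu=n$. Condition (ii) holds for any integers $\phi_l$, exactly as in the proof of Theorem~\ref{thm:det}(b).

Let $a=\lfloor w\rfloor$, $u_0=n/4$ and $u_{s+1}=(au_0+u_0+\dots+u_s)/w$. This sequence is increasing, and for $s\ge1$,
\[
u_s=\frac{a+1}{w+1}\,u_0\left(1+\frac1w\right)^s\ge\frac n8\left(1+\frac1w\right)^s .
\]
Form the list $u_0,u_1,\dots$ together with $a$ extra copies of $u_0$. Let $\phi_l$ count the terms of this list that are smaller than $l-1-k$.

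To check (iii), let $r\le k$ and $m>\mu$. Then $m-k>u_0$, so $u_s<m-k\le u_{s+1}$ for some $s\ge0$. Each term $u<m-k$ is counted by $\phi_{m+1}$. It is not counted by $\phi_l$ for $k<l\le k+1+\lfloor u\rfloor$, and these are at least $u$ indices in $(k,m]$. Moreover, $\phi_l=0$ for $l\le k$, and $\phi_{m+1}\ge a+1>w$. Therefore
\[
\sum_{l=r+1}^m(\phi_{m+1}-\phi_l)\ge w(k-r)+(au_0+u_0+\dots+u_s)=w(k-r+u_{s+1})\ge w(m-r).
\]

Finally, $B-2a\ge1$ and $(1+1/w)^{2a}\le e^2$, so $u_{B-2a}\ge60M/(8e^2)\ge M$. Thus $\phi_M\le a+(B-2a)=B-a$. The lemma gives $E_i\ge a-w>-1$ after every step, so no empty battery is ever selected.
\end{Proof}

\section{Proof of Theorem~\ref{thm:sgd}}

\begin{Proof}
We first verify \eqref{eqn:sgd} on a fixed schedule. If $n_t\ge1$, then $L\eta_t\le1$ and $L\eta_t/n_t\le1/b$. Smoothness gives
\[
\Eb f(x_{t+1})\le\Eb f(x_t)-\left(\eta_t-\frac{L\eta_t^2}{2}\right)\Eb\|\nabla f(x_t)\|^2+\frac{L\eta_t^2\sigma^2}{2n_t}
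\le\Eb f(x_t)-\frac{\eta_t}{2}\Eb\|\nabla f(x_t)\|^2+\frac{\eta_t\sigma^2}{2b}.
\]
Empty rounds have $\eta_t=0$. Summing over $t$ and dividing by $\frac12\sum_t\eta_t$ gives \eqref{eqn:sgd}.

Now put $b'=\lceil b/\rho\rceil$ and $N=\sum_{t\le T}\min\{n_t,b'\}$. For integers $n\ge0$ we have $\min\{n,b'\}\ge b'(1-(1-1/b')^n)$. Since $n_t$ is a sum of independent Bernoulli variables,
\[
\Eb\min\{n_t,b'\}\ge b'\left(1-e^{-\Eb n_t/b'}\right)\ge\frac12\min\{\Eb n_t,b'\}\ge\frac1{2\rho}\min\{\rho\,\Eb n_t,b\}.
\]
By \eqref{eqn:main}, $\Eb N\ge N^*/(2\rho)$.

The variable $N$ is a nonnegative function of the independent marks. Deleting one mark lowers it by $0$ or $1$, because each mark affects at most one round. It lowers $N$ only if it is the sole mark in some $I_i(t)$ with $n_t\le b'$. There are at most $N$ such marks, so $N$ is self-bounding.

Self-bounding functions of independent variables satisfy $\Pr(N\le\Eb N-u)\le e^{-u^2/(2\Eb N)}$ for $0<u\le\Eb N$ \cite[Theorem 6.12]{blm}. Taking $u=\Eb N/2$ shows that $N\ge N^*/(4\rho)$ with probability at least $1-e^{-N^*/(16\rho)}$. On this event, apply \eqref{eqn:sgd} with parameter $b'$, and use $b\le\rho b'\le b+\rho$.
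\end{Proof}

\end{document}
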